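\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,margin=2.2cm]{geometry}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Dn}{D^{\natural}}
\newcommand{\rtr}{\operatorname{Re}\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Ass}[Thm]{Assumption}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\begin{document}

\title{Global Convergence of the Low Rank Quaternion Decomposition Algorithm and Rank One Recovery on Every Connected Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The low rank quaternion decomposition (LRQD) algorithm is known to converge to a stationary point if its iterates are bounded. We bound the length of every run linearly by the size of the inpainted images alone, and we determine the masks on which no boundedness hypothesis is needed. Clipping the missing pixels removes the hypothesis on all masks. With a smooth clipping at any sufficiently large level, the algorithm recovers every rank one matrix without zero entries from every connected mask, at a linear rate, from almost every initial point. This is a property of the quaternions: it fails over the real and the complex numbers.
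\end{abstract}

\section{Introduction}

Pure quaternions have served as color pixels since the work of Sangwine \cite{Sa96} in 1996, and the quaternion singular value decomposition \cite{Zh97} makes low rank models available for such images. In 2020, Chen, Qi, Zhang and Xu \cite{CQZX} proposed the LRQD algorithm for inpainting. It updates two factors $A,B$ and an image $X$ in turn. Their main result \cite[Theorems 5.8 and 5.9]{CQZX} assumes that the whole sequence of triples $(A,B,X)$ is bounded. It gives convergence to some stationary point, at a rate governed by an unknown Kurdyka-{\L}ojasiewicz (K{\L}) exponent.

Boundedness is a standard hypothesis in K{\L} analysis \cite{AB09,ABRS10}. Recent quaternion methods obtain it from penalties on the factors, which shift the solutions \cite{MTNHK}. For the related LMaFit algorithm, boundedness of the unobserved entries gives stationarity along a subsequence \cite{WYZ12}. Josz \cite{Jo23} proved uniform length bounds for gradient descent with sufficiently small steps, provided that the gradient flow is bounded. Exponents at the global minimizers of the fully observed problem were computed in \cite{JO26}. Recovery guarantees for factorized models usually need random sampling and incoherence \cite{GLM16}, even in rank one \cite{KC22}. On deterministic masks, rank one alternating minimization has been analyzed for positive data and positive initial points \cite{GM16,LO20}, while real rank one completion problems can have exponentially many spurious local minimizers \cite{YZLS}.

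In this paper, we strengthen the result of \cite{CQZX} in three ways, each valid for every proximal parameter.

First, for every rank, mask and data matrix, the length of the first $K$ steps is at most $C(1+\max_{k\le K}\|X_k\|)$, with a uniform constant $C$ (Theorem \ref{tlength}). Thus only the images have to be bounded. If the missing pixels are clipped, convergence is unconditional (Theorem \ref{tconv}).

Second, the algorithm without clipping converges for all data and all initial points if and only if the mask is a union of rectangles with disjoint rows and disjoint columns (Theorem \ref{tmask}).

Third, in rank one we identify both the limit and the rate (Theorem \ref{trec}). With a smooth clipping, almost every initial point leads R-linearly to the true matrix, if that matrix has no zero entry and the mask is connected. Connectedness is necessary for any method, and it allows as few as $m+n-1$ observed entries. No random sampling, incoherence or special initialization is needed, and small noise is allowed. Without clipping, the same holds for exact data whenever the images stay bounded. The statement is false over $\RR$, over $\mathbb C$, and in every rank $r\ge2$ (Proposition \ref{psharp}).

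The first two results rest on an approximate conservation law of the algorithm. It plays the role that balancedness \cite{DHL18} plays for gradient flow. We combine it with a discrete form of the talweg method of D'Acunto and Kurdyka \cite{DK21}. The third result uses that the unit quaternions form the sphere $S^3$, on which consensus problems have no spurious local minimizers. This fact, and the test directions that prove it, are due to Markdahl, Thunberg and Gon\c{c}alves \cite{MTG18}; see also \cite{MB24}. The consensus view of positive rank one completion appears in \cite{GM16,LO20}. Our treatment of saddle points follows the scheme of \cite{LPPSJR}, with invertibility required only almost everywhere, as in \cite{MB25}.

Section 2 collects the background. Section 3 describes the algorithm and proves the conservation law. Section 4 studies second order stationary points in rank one. The convergence theorems are in Section 5, and Section 6 says what remains open.

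\section{Preliminary}

\subsection{Quaternion Matrices}

Let $\HH$ be the quaternions and $U^*$ the conjugate transpose of $U$. We view $\HH^{m\times n}$ as a real Euclidean space with $\ip UV=\rtr(U^*V)$ and Frobenius norm $\|\cdot\|$. Gradients, Hessians and null sets refer to this structure. We have $\rtr(UV)=\rtr(VU)$ and $\|UV\|\le\|U\|\|V\|$.

The complex representation \cite{Zh97} of $N\in\HH^{r\times r}$ has order $2r$, trace $2\rtr N$ and spectral norm at most $\|N\|$, and it respects products. Its eigenvalues therefore have modulus at most $\|N^2\|^{1/2}$, so
\begin{equation}\label{etrace}
|\rtr N|\le r\|N^2\|^{1/2}.
\end{equation}

For $A\in\HH^{m\times r}$ with singular values $\sigma_i$, put $\ell(A)=\sum_i\log(1+\sigma_i^2)$. Then
\begin{equation}\label{eell}
\log(1+\|A\|^2)\le \ell(A)\le\min\left\{r+\tfrac12\|A\|^2,\ r\log(1+\|A\|^2)\right\}.
\end{equation}
Since $2\ell(A)$ is the log-determinant of the complex representation of $I+A^*A$, we have $\nabla\ell(A)=2AS$ with $S=(I+A^*A)^{-1}$. The derivative of $AS$ in a direction $G$ is $(I+AA^*)^{-1}GS-(AS)G^*(AS)$, and $AS$ has spectral norm at most $1/2$. Hence $\nabla\ell$ is $\frac52$-Lipschitz.

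\subsection{Semi-Algebraic Functions}

We use the following standard facts; see \cite{vdD98} for the first two and \cite{BDL07,Ku98} for the third.
\begin{itemize}
\item[(S1)] A semi-algebraic family of nonempty sets has a semi-algebraic selection.
\item[(S2)] For a semi-algebraic family of maps from subsets of $\RR$ to $\RR^d$, there is $N_0$ with the following property. For each member, at most $N_0$ points cut $\RR$ into open intervals, on each of which the map is either nowhere defined, or $C^1$ with monotone coordinates.
\item[(S3)] A $C^1$ semi-algebraic function $\varphi$ has finitely many critical values. Near a critical point $z^\#$, it satisfies $|\varphi(z)-\varphi(z^\#)|^\theta\le C\|\nabla\varphi(z)\|$ for some $C$ and some exponent $\theta\in[\frac12,1)$.
\end{itemize}

\begin{Lem}\label{ltalweg}
Let $\varphi_p(z)$ be semi-algebraic in $(p,z)$ and $C^1$ in $z\in\RR^{d'}$. Let $\Psi:\RR^{d'}\to\RR^d$ be a $C^1$ semi-algebraic immersion. There is $N\ge1$ with the following property. Suppose that $p$, points $z_0,\dots,z_K$ and numbers $\varrho,e_0,\dots,e_{K-1}>0$ are such that $t_k=\varphi_p(z_k)$ is nonincreasing, $\|\Psi(z_k)\|\le\varrho$, and
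$$|d\varphi_p(z)\delta|\le e_k\|d\Psi(z)\delta\|\qquad\text{for } z\in\{z_k,z_{k+1}\}\text{ and all }\delta .$$
Then, after at most $N$ indices are omitted, $\sum_k(t_k-t_{k+1})/e_k\le N\varrho$.
\end{Lem}

\begin{proof}
Let $g(z)$ be the least $e\ge0$ with $|d\varphi_p(z)\delta|\le e\|d\Psi(z)\delta\|$ for all $\delta$. Let $w(t)$ be the infimum of $g$ on $\{\varphi_p=t,\ \|\Psi\|\le\varrho\}$, when this set is nonempty. For $\eta>0$, (S1) gives a point $\gamma(t)$ of this set with $g(\gamma(t))\le w(t)+\eta$, semi-algebraic in $(p,\varrho,\eta,t)$. Apply (S2) to $(w,\gamma,\Psi\circ\gamma)$. The number $N_0$ does not depend on $(p,\varrho,\eta)$. On the resulting intervals, $\Psi\circ\gamma$ has total length at most $2\varrho d(N_0+1)$. Differentiating $\varphi_p(\gamma(t))=t$ gives
$$1\le(w(t)+\eta)\|(\Psi\circ\gamma)'(t)\|.$$

Take $\eta=\min_ke_k$. Omit the at most $2N_0$ indices for which $[t_{k+1},t_k]$ has positive length and contains a cut point. On every other such interval, monotonicity gives $w\le\max\{w(t_k),w(t_{k+1})\}\le e_k$. So $(t_k-t_{k+1})/(2e_k)$ is at most the length of $\Psi\circ\gamma$ over that interval. Summing, we may take $N=4d(N_0+1)$.
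\end{proof}

\section{The LRQD Algorithm with and without Clipping}

Let $D\in\HH^{m\times n}$ be observed on a set $\Omega$ of entries, the \emph{mask}. The subscript $\Omega$ sets all other entries to zero. The model of \cite{CQZX} is
\begin{equation}\label{emodel}
\min\left\{\tfrac12\|AB-X\|^2:\ A\in\HH^{m\times r},\ B\in\HH^{r\times n},\ X_\Omega=D_\Omega\right\}.
\end{equation}
To include clipping, fix a convex semi-algebraic function $h:\HH\to[0,\infty)$ with $1$-Lipschitz gradient, and put
$$\Phi(Y)=\tfrac12\|(Y-D)_\Omega\|^2+\sum_{(i,j)\notin\Omega}h(Y_{ij}),\qquad\varphi(A,B)=\Phi(AB).$$
Given $\lambda>0$ and $(A_0,B_0)$, the iteration is
\begin{equation}\label{ealg}
\begin{aligned}
X_k&=A_kB_k-\nabla\Phi(A_kB_k),\\
A_{k+1}&=(X_kB_k^*+\lambda A_k)(B_kB_k^*+\lambda I)^{-1},\\
B_{k+1}&=(A_{k+1}^*A_{k+1}+\lambda I)^{-1}(A_{k+1}^*X_k+\lambda B_k).
\end{aligned}
\end{equation}
Thus $X_k$ equals $D$ on $\Omega$, and each other entry $y$ of $A_kB_k$ is replaced by $y-\nabla h(y)$. Three choices of $h$ matter here.
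\begin{itemize}
\item \emph{No clipping}: $h=0$. This is exactly the algorithm of \cite{CQZX}. The stationary points of $\varphi$ correspond to those of (\ref{emodel}).
\item \emph{Hard clipping}: $h$ is half the squared distance to the RGB cube. Missing pixels are projected onto the cube.
\item \emph{Smooth clipping at level $M>0$}: $h=h_M$, where $h_M(y)=0$ for $|y|\le M$ and $h_M(y)=(|y|-M)^3/(2|y|)$ otherwise. A missing pixel with $|y|\le M$ is unchanged, and any other becomes
\begin{equation}\label{eclip}
\left(\frac{3M}2-\frac{M^3}{2|y|^2}\right)\frac y{|y|}.
\end{equation}
As a function of $s=|y|\ge M$, $h_M$ has $h_M'(M)=0$ and $h_M''(s)=1-M^3/s^3$. So $h_M$ is $C^2$ on $\HH$, with Hessian between $0$ and $I$.
\end{itemize}

We write $z_k=(A_k,B_k)$, $\Z_k=(A_k,B_k,X_k)$, $\varphi_k=\varphi(z_k)$, and $z_{k+1}=T(z_k)$. Dividing $A,B$ by $\sqrt\lambda$ and $X,D$ by $\lambda$ replaces $\lambda$ by $1$ and $h(y)$ by $h(\lambda y)/\lambda^2$. It turns $h_M$ into $h_{M/\lambda}$. \emph{We therefore take $\lambda=1$ in the rest of this section and in all proofs.}

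For a single step, we drop the index $k$ and write $+$ for $k+1$. Put
$$Y=AB,\quad U=A_+-A,\quad V=B_+-B,\quad R=X-Y,\quad E=X-A_+B,\quad F=X-Y_+,$$
$$s^2=\|U\|^2+\|V\|^2+\|UB\|^2+\|A_+V\|^2,\qquad\epsilon_0=\sqrt{2\varphi_0},\qquad\kappa=2(1+\epsilon_0).$$
The last two lines of (\ref{ealg}) read
\begin{equation}\label{enormal}
U=EB^*,\qquad V=A_+^*F,\qquad\text{whence}\qquad E=F+A_+V=(I+A_+A_+^*)F.
\end{equation}

\begin{Lem}\label{lstep}
(1) We have $\varphi_k-\varphi_{k+1}\ge s_k^2/2$ and $\|\Z_{k+1}-\Z_k\|\le\sqrt2s_k$. Moreover, $\sum_ks_k^2\le\epsilon_0^2$ and $\|F\|\le\|E\|\le\|R\|\le\epsilon_0$.

(2) The points $z_k$ lie on a continuous path in $\{\varphi\le\varphi_0\}$.

(3) For $(\hat A,\hat B)\in\{z_k,z_{k+1}\}$ and all $G,H$,
$$|d\varphi(\hat A,\hat B)(G,H)|\le\kappa s_k\|(G,\ H,\ G\hat B+\hat AH)\|.$$
\end{Lem}

\begin{proof}
Since $\Phi$ is nonnegative and convex with $1$-Lipschitz gradient, $\|R\|^2\le2\Phi(Y)$, the map $Y\mapsto Y-\nabla\Phi(Y)$ is nonexpansive, and
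\begin{equation}\label{emaj}
\Phi(Y')\le\Phi(Y)+\tfrac12\|X-Y'\|^2-\tfrac12\|R\|^2\quad\text{for all }Y'.
\end{equation}
From $R=E+UB$, $E=F+A_+V$ and (\ref{enormal}),
$$\|R\|^2=\|E\|^2+\|UB\|^2+2\|U\|^2,\qquad\|E\|^2=\|F\|^2+\|A_+V\|^2+2\|V\|^2.$$
Also $\|X_+-X\|\le\|Y_+-Y\|=\|UB+A_+V\|$. These facts give (1). On the segments from $(A,B)$ to $(A_+,B)$ and on to $(A_+,B_+)$, the product $Y'$ satisfies $\|X-Y'\|\le\|R\|$ by convexity. So (\ref{emaj}) gives (2).

The derivative in (3) is $-\ip{\hat R}{G\hat B+\hat AH}$, where $\hat R$ is $R$ or $R_+$. The difference $\hat R-F$ is $Y_+-Y$ or $X_+-X$, so its norm is at most $\sqrt2s$. By (\ref{enormal}), $FB^*=(I+A_+A_+^*)^{-1}U$ and $A_+^*F=V$. Hence $\|F\hat B^*\|$ and $\|\hat A^*F\|$ are at most $(1+\epsilon_0)s$. The derivative is thus bounded by
$$\sqrt2s\|G\hat B+\hat AH\|+(1+\epsilon_0)s(\|G\|+\|H\|),$$
and the Cauchy-Schwarz inequality gives (3).
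\end{proof}

Let $\alpha=(1+\|A\|^2)^{1/2}$ and $\beta=(1+\|B\|^2)^{1/2}$. Taking $H=0$ or $G=0$ in (3), we have at both $z_k$ and $z_{k+1}$
\begin{equation}\label{egrad}
\|\nabla_A\varphi\|=\|RB^*\|\le\kappa s_k\beta,\qquad\|\nabla_B\varphi\|=\|A^*R\|\le\kappa s_k\alpha .
\end{equation}

The first part of the next proposition is the conservation law.

\begin{Prop}\label{pcons}
The sequence $\|B_k\|^2-\ell(A_k)$ has total variation at most $2\epsilon_0^2$. Furthermore,
\begin{equation}\label{ebal}
\|A_{k+1}\|^2-\|B_{k+1}\|^2\le\|A_k\|^2-\|B_k\|^2+2(\|X_k\|+\epsilon_0)s_k .
\end{equation}
\end{Prop}

\begin{proof}
By (\ref{enormal}),
\begin{equation}\label{ekey}
A_+^*U=A_+^*(I+A_+A_+^*)FB^*=(I+A_+^*A_+)VB^*.
\end{equation}
Multiply on the left by $2(I+A_+^*A_+)^{-1}$ and take the real part of the trace:
$$\ip{\nabla\ell(A_+)}U=2\ip BV=\|B_+\|^2-\|B\|^2-\|V\|^2.$$
The left side differs from $\ell(A_+)-\ell(A)$ by at most $\frac54\|U\|^2$. So $\|B\|^2-\ell(A)$ changes by at most $2s^2$ in one step. This proves the first claim.

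The real part of the trace of (\ref{ekey}) itself gives $\ip{A_+}U=\ip BV+\ip{A_+B}{A_+V}$. Hence $\|A\|^2-\|B\|^2$ changes by $2\ip{A_+B}{A_+V}-\|U\|^2-\|V\|^2$. As $A_+B=X-E$, (\ref{ebal}) follows.
\end{proof}

\section{The Hessian of the Rank One Model in Quaternion Variables}

In this section $r=1$, and we write $a,b$ for $A,B$. A mask is \emph{connected} if the bipartite graph on all $m$ rows and $n$ columns with edge set $\Omega$ is connected. A \emph{second order stationary point} has zero gradient and positive semidefinite Hessian.

\begin{Ass}\label{ass}
The rank is $r=1$, the mask is connected, $\Dn\in\HH^{m\times n}$ has rank one and no zero entry, and $M>\max_{i,j}|\Dn_{ij}|$.
\end{Ass}

\begin{Thm}\label{tland}
Under Assumption \ref{ass}, let $D=\Dn$, and let $h=0$ or $h=h_M$. Then every second order stationary point of $\varphi$ satisfies $ab=\Dn$.
\end{Thm}

\begin{proof}
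Multiplying each $a_i$ on the left, and each $b_j$ on the right, by a fixed unit quaternion, we may assume that $D_{ij}=u_iv_j$ with real $u_i,v_j>0$. Attach $w_i=a_i$ to row $i$ and $w_j=\bar b_j$ to column $j$, with rows and columns regarded as distinct vertices. Then
\begin{equation}\label{esplit}
\varphi=\Gamma(w)-\sum_{(i,j)\in\Omega}D_{ij}\ip{w_i}{w_j},
\end{equation}
where $\Gamma$ is $C^2$ and depends only on the moduli of the $w_p\in\RR^4$. At a second order stationary point, $\varphi$ has nonnegative second derivative along every smooth curve.

\emph{Step 1: adjacent nonzero vertices have the same direction.} For $w_p\ne0$, let $n_p=w_p/|w_p|$. Given $g\in\RR^4$, move each $n_p$ along the great circle with velocity $\xi_p=g-\ip g{n_p}n_p$, and keep all moduli fixed. The second derivative of $t_{ij}=\ip{n_i}{n_j}$ is
$$2\ip{\xi_i}{\xi_j}-(|\xi_i|^2+|\xi_j|^2)t_{ij}.$$
Its sum over an orthonormal basis of vectors $g$ is $2(2+t_{ij}^2)-6t_{ij}=2(1-t_{ij})(2-t_{ij})$. Therefore
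$$\sum D_{ij}|w_i||w_j|(1-t_{ij})(2-t_{ij})\le0,$$
where the sum runs over the edges with two nonzero ends. All terms are nonnegative, so $t_{ij}=1$ on these edges.

\emph{Step 2: no vertex is zero.} At $w=0$, the Hessian form is $-2\sum_\Omega D_{ij}\ip{\delta_i}{\delta_j}$, which takes negative values. So some vertex is nonzero. If another is zero, there is a zero vertex $p$ adjacent to a component $\mathcal K$ of the subgraph of nonzero vertices. By Step 1, the vertices of $\mathcal K$ have a common direction. Rotate this direction with velocity $n'\ne0$, and keep the moduli and all other vertices fixed. All neighbors of $\mathcal K$ outside $\mathcal K$ are zero, so $\varphi$ is constant along this curve. Since the Hessian is positive semidefinite, it annihilates the velocity of the curve.

On the other hand, $\Gamma$ is even in $w_p$. So along the curve the gradient of $\varphi$ in $w_p$ equals $-\sum_{q\sim p}D_{pq}w_q$, where $D_{pq}$ denotes the entry on the edge $pq$. Its derivative is $-\sum_{q\sim p,\,q\in\mathcal K}D_{pq}|w_q|\,n'\ne0$. This is a contradiction.

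\emph{Step 3: the moduli are correct.} By connectedness, all vertices now have one direction. Hence every $Y_{ij}=a_ib_j$ is a positive real number. Give row $i$ the height $x_i=|a_i|/u_i$ and column $j$ the height $\zeta_j=v_j/|b_j|$, so that $Y_{ij}/D_{ij}=x_i/\zeta_j$. Put $c_{ij}=Y_{ij}(Y_{ij}-D_{ij})$ on $\Omega$, and $c_{ij}=Y_{ij}h'(Y_{ij})\ge0$ off $\Omega$. Stationarity under the scaling of a single $a_i$ or $b_j$ says that all row and column sums of $(c_{ij})$ vanish.

Consider a vertex of maximal height. If it is a row $i$, then $c_{ij}\ge0$ for all $j$. If it is a column $j$, then $Y_{ij}\le D_{ij}<M$, and so $c_{ij}\le0$, for all $i$. In both cases these numbers must vanish, and all neighbors of the vertex have maximal height. By connectedness all heights are equal, that is, $Y=D$.
\end{proof}

Zero entries have to be excluded. For $D=\mathrm{diag}(1,0)$ with only the entry $(2,2)$ missing and $h=0$, we have $\varphi\ge\frac12+|a_1b_1|(|a_2b_2|-1)$. So $a=(0,2)^\top$, $b=(0,2)$ is a local minimizer with value $\frac12$.

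\begin{Prop}\label{pnoise}
Under Assumption \ref{ass}, there are $\varepsilon,C>0$ such that the following hold whenever $\|(D-\Dn)_\Omega\|<\varepsilon$.

(1) The function $\|(Y-D)_\Omega\|$ has a unique minimizer $Y(D)$ among the matrices of rank at most one. Its entries have modulus less than $M$, and $\|Y(D)-\Dn\|\le C\|(D-\Dn)_\Omega\|$.

(2) For $h=0$ and $h=h_M$, $\varphi$ has exponent $\frac12$ at every $(a,b)$ with $ab=Y(D)$.

(3) For $h=h_M$, every second order stationary point satisfies $ab=Y(D)$.
\end{Prop}

\begin{proof}
The rank one matrices form a manifold $\mathcal M$, and $(a,b)\mapsto ab$ is a submersion onto it where $ab\neq0$. A tangent vector at $\Dn=ab$ has entries $a_i(\xi_i+\eta_j)b_j$. If it vanishes on the connected mask, then all $\xi_i$ and $-\eta_j$ are equal, and it is zero. Near $\Dn$ the terms with $h$ vanish. So for $D=\Dn$, $\Phi|_{\mathcal M}$ has a positive definite Hessian at $\Dn$. By the implicit function theorem, there is a neighborhood $\mathcal N$ of $\Dn$ in which, for small $\varepsilon$, $\Phi|_{\mathcal M}$ has exactly one critical point $Y(D)$. This point depends smoothly on $D_\Omega$ and has a positive definite Hessian. Thus the exponent on $\mathcal M$ is $\frac12$, and the submersion carries it over to $\varphi$. This gives (2).

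If the observed entries of a rank one matrix are nonzero, then each entry is an alternating product of observed entries and their inverses along a path in the mask. So for small $\varepsilon$, the matrices of rank at most one with $\|(Y-D)_\Omega\|\le\varepsilon$ form a nonempty compact subset of $\mathcal N$. A minimizer therefore exists and is a critical point in $\mathcal N$. This gives (1).

Suppose that (3) fails along data $D^\nu_\Omega\to\Dn_\Omega$, at points $(a^\nu,b^\nu)$. A stationary point satisfies $\ip{\nabla\Phi(Y)}Y=0$, that is,
$$\|Y_\Omega\|^2+\sum_{(i,j)\notin\Omega}|Y_{ij}|\,h_M'(|Y_{ij}|)=\ip{D_\Omega}{Y_\Omega}.$$
Hence the products $a^\nu b^\nu$ are bounded. They are nonzero for large $\nu$. Indeed, if $a=0$, then along $(\delta a,\delta b)=(t\xi,\eta)$ with $\xi\eta=\Dn$ the Hessian form is $O(t^2)-2t\ip{D^\nu_\Omega}{\Dn_\Omega}$, which is negative for small $t>0$. The case $b=0$ is symmetric.

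Second order stationarity is invariant under $(a,b)\mapsto(ta,b/t)$. We may thus assume $\|a^\nu\|=\|b^\nu\|$ and pass to a convergent subsequence. The limit is second order stationary for $\Dn$, so its product is $\Dn$ by Theorem \ref{tland}. Then $a^\nu b^\nu$ is eventually a critical point in $\mathcal N$, and it equals $Y(D^\nu)$. This is a contradiction.
\end{proof}

\section{Convergence Analysis}

We begin with arbitrary rank, mask and data. If $s_k=0$, then the sequence is constant from index $k$ on. So we may assume $s_k>0$ when we apply Lemma \ref{ltalweg}.

\begin{Thm}\label{tlength}
For given $m,n,r,\lambda,h$ and $\rho$, there is a constant $C$ with the following property. For every mask, all data, every initial point with $\|A_0\|,\|B_0\|,\sqrt{2\varphi_0}\le\rho$, and every $K$,
$$\sum_{k=0}^{K-1}\|\Z_{k+1}-\Z_k\|\le C\Big(1+\max_{k\le K}\|X_k\|\Big).$$
\end{Thm}

\begin{proof}
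We may assume $\rho\ge1$. Let $L=\sum_{k<K}s_k$ and $\omega=\max_{k\le K}\|X_k\|+\rho+\sqrt r$. For $k\le K$, Proposition \ref{pcons} and (\ref{eell}) give
$$\|B_k\|^2\le3\rho^2+r+\tfrac12\|A_k\|^2,\qquad\|A_k\|^2\le\rho^2+\|B_k\|^2+2\omega L.$$
Hence $\|A_k\|^2\le8\rho^2+2r+4\omega L$ and $\|B_k\|^2\le7\rho^2+2r+2\omega L$. Also $\|A_kB_k\|\le\omega$.

Suppose that $L\ge\omega$. The immersion $\Psi(A,B)=(A,B,AB)$ then satisfies
$$\|\Psi(z_k)\|^2\le16\omega^2+6\omega L\le25\omega L.$$
By Lemma \ref{lstep}(3), Lemma \ref{ltalweg} applies with $p=(D,\Omega)$ and $e_k=\kappa s_k$. We have $(\varphi_k-\varphi_{k+1})/e_k\ge s_k/(2\kappa)$ and $\kappa\le4\rho$, and each omitted index has $s_k\le\rho$. Therefore
$$L\le40\rho N\sqrt{\omega L}+N\rho\le41\rho N\sqrt{\omega L}.$$
In all cases, then,
\begin{equation}\label{eL}
\sum_{k<K}s_k\le(41\rho N)^2\,\omega .
\end{equation}
Lemma \ref{lstep}(1) completes the proof.
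\end{proof}

The length is at least $\max_{k\le K}\|X_k\|-\|X_0\|$. As unbounded runs exist (Theorem \ref{tmask}), the linear order cannot be improved.

\begin{Thm}\label{tconv}
(1) If any one of the sequences $\{X_k\}$, $\{A_k\}$, $\{B_k\}$ is bounded, then $\{\Z_k\}$ has finite length and converges to a point $\Z^\#=(z^\#,X^\#)$ with $\nabla\varphi(z^\#)=0$. Let $\theta$ be an exponent of $\varphi$ at $z^\#$. The convergence is R-linear if $\theta=\frac12$. Otherwise $\|\Z_k-\Z^\#\|=O(k^{-(1-\theta)/(2\theta-1)})$.

(2) With hard or smooth clipping, these conclusions hold for every run. Moreover, $\min_{k<K}\|\nabla\varphi(z_k)\|\le C/K$ for all $K$, with one constant $C$ for all masks and for all data and initial points in given bounded sets.
\end{Thm}

\begin{proof}
(1) By the conservation law and (\ref{eell}), $\{A_k\}$ is bounded if and only if $\{B_k\}$ is, and then $\{X_k\}$ is bounded too. So (\ref{eL}) gives $\sum s_k<\infty$ in each case. By (\ref{egrad}), the limit is stationary.

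The rates follow as in \cite{AB09}. Let $\Delta_k=\varphi_k-\varphi(z^\#)$, which we may assume positive, and let $c$ denote positive constants. For large $k$, (S3) and (\ref{egrad}) give $s_k\ge c\Delta_k^\theta$. By concavity,
$$\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\Delta_k^{-\theta}s_k^2/2\ge cs_k,$$
so $\|\Z_k-\Z^\#\|=O(\Delta_k^{1-\theta})$. Also $\Delta_k-\Delta_{k+1}\ge c\Delta_k^{2\theta}$. For $\theta=\frac12$, this is geometric decay. For $\theta>\frac12$, convexity gives $\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}\ge c$, and so $\Delta_k=O(k^{-1/(2\theta-1)})$.

(2) Clipping bounds the missing entries of $X_k$. So (\ref{eL}) bounds $\sum s_k$, and hence the factors, uniformly. By (\ref{egrad}), $\sum_k\|\nabla\varphi(z_k)\|$ is uniformly bounded.
\end{proof}

We next decide when the original algorithm needs no hypothesis. Call a mask \emph{rectangular} if $\Omega=\bigcup_lI_l\times J_l$, where the sets $I_l$ are pairwise disjoint and so are the sets $J_l$. Even on such a mask, the objective need not bound the missing entries.

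\begin{Thm}\label{tmask}
Let $h=0$, and fix $r\ge1$ and $\lambda>0$. The sequence $\{\Z_k\}$ converges for all data and all initial points if and only if the mask is rectangular.
\end{Thm}

\begin{proof}
Let the mask be rectangular. Constants $C$ may depend on the run, but not on $k$. Let $(A,B)\in\{z_k,z_{k+1}\}$ have residual $R$. Denote by $A^l,B^l,R^l,Y^l=A^lB^l$ the submatrices that belong to $I_l\times J_l$. The matrix $N_l=(A^l)^*R^l(B^l)^*$ satisfies
$$\rtr N_l=\ip{R^l}{Y^l},\qquad N_l^2=\big[(A^l)^*R^l\big](Y^l)^*\big[R^l(B^l)^*\big].$$
As $R$ vanishes off $\Omega$, the two brackets are submatrices of $A^*R$ and $RB^*$. Also $\|Y^l\|\le\|D_\Omega\|+\epsilon_0$. By (\ref{etrace}) and (\ref{egrad}),
\begin{equation}\label{erad}
|\ip RY|\le Cs_k\sqrt{\alpha\beta}.
\end{equation}

Let $\Psi(A,B)=(\tilde A,\tilde B,\tau)$ with $\tilde A=A/\alpha$, $\tilde B=B/\beta$ and $\tau=(\alpha\beta)^{-1/2}$. This is a bounded semi-algebraic immersion. Since $Y=\tau^{-2}\tilde A\tilde B$,
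$$dY=(\alpha\,d\tilde A)B+A(\beta\,d\tilde B)-2\sqrt{\alpha\beta}\,Y\,d\tau .$$
In $d\varphi=-\ip R{dY}$, we bound the first two terms by Lemma \ref{lstep}(3) and the last by (\ref{erad}). This gives $|d\varphi|\le Cs_k\alpha\beta\|d\Psi\|$. One step increases $\alpha$ and $\beta$ by a factor of at most $1+\epsilon_0$. So Lemma \ref{ltalweg} applies with $e_k=Cs_k\alpha_k\beta_k$, and yields
$$\sum_{k=0}^\infty\frac{s_k}{\alpha_k\beta_k}<\infty .$$
By the conservation law and (\ref{eell}), $\beta_k\le C\psi(\alpha_k)$, where $\psi(t)=\sqrt{1+\log t}$. The function $\psi$ is increasing and concave on $[1,\infty)$, and $\alpha_{k+1}\le\alpha_k+s_k$. Hence
$$\psi(\alpha_{k+1})-\psi(\alpha_k)\le\frac{s_k}{2\alpha_k\psi(\alpha_k)}\le\frac{Cs_k}{\alpha_k\beta_k}.$$
Thus $\{A_k\}$ is bounded, and Theorem \ref{tconv} applies.

Now let the mask be not rectangular. Then two rows have sets of observed columns that are neither equal nor disjoint. After permutations, $(1,1),(1,2),(2,1)\in\Omega$ and $(2,2)\notin\Omega$. We use the familiar example of an unattained infimum; see \cite{GG11}. Let $D_{12}=D_{21}=1$, with all other entries zero, and first let $r=1$. The matrices $\left(\begin{smallmatrix}t&1\\1&1/t\end{smallmatrix}\right)$, padded with zeros, show that $\inf\varphi=0$. Every completion has rank at least two, so $\varphi>0$. By (S3), there is an initial point whose value is below all critical values. Its run cannot converge, since the limit would be stationary. For $r>1$, append zero columns to $A_0$ and zero rows to $B_0$. They remain zero by (\ref{enormal}).
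\end{proof}

We now return to rank one and exclude saddle points as limits.

\begin{Lem}\label{lsaddle}
Let $r=1$, and let $h=0$ or $h=h_M$. For any mask and data, the initial points whose runs converge to a point that is not second order stationary form a null set.
\end{Lem}

\begin{proof}
The map $T$ is $C^1$. We first show that its derivative is invertible almost everywhere. The set $\mathcal G$ of pairs $(a,b)$ without zero entries is open, connected and of full measure. For a set $\mathcal S$ of missing entries, let $T_{\mathcal S}$ be the step that applies formula (\ref{eclip}) exactly to the entries in $\mathcal S$. It is real analytic on $\mathcal G$. Off a null set, $T$ agrees locally with some $T_{\mathcal S}$. (For $h=0$, take $\mathcal S=\emptyset$ and $M=1$.) So it suffices to find one point at which $dT_{\mathcal S}$ is invertible.

Take $a_i=t$ and $b_j=M/t$ for all $i,j$, with $t$ large. At $y=M$, the map (\ref{eclip}) agrees with the identity to first order. We have $(a_+)_i=t(1+O(t^{-2}))$ and $E=O(1)$. Let $(t\xi,\eta/t)$ be in the kernel of $dT_{\mathcal S}$, with $\|(\xi,\eta)\|=1$. Then $\delta X_{ij}=M\xi_i+\eta_j$ off $\Omega$ and $\delta X_{ij}=0$ on $\Omega$. Differentiating (\ref{enormal}) gives
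$$-t\xi=(\delta X-a_+\eta/t)\,b^*+E\eta^*/t,\qquad-\eta/t=a_+^*\,\delta X .$$
The first equation gives $\xi=O(t^{-2})$. The second gives $\eta_j=0$ if column $j$ is fully observed, and $\eta_j=O(t^{-2})$ otherwise. This is impossible for large $t$. By the inverse function theorem, preimages of null sets under $T$ are therefore null.

The limit of a run is stationary by Theorem \ref{tconv}. Let $z^\#$ be a stationary point whose Hessian form $q$ takes a negative value. It is a fixed point of $T$; put $J=dT(z^\#)$. Near $z^\#$, Lemma \ref{lstep} and (\ref{egrad}) give $\varphi(z)-\varphi(Tz)\ge c\|\nabla\varphi(z)\|^2$ with $c>0$. The second order terms of this inequality give, for some $c'>0$ and all $\delta$,
$$q(\delta)-q(J\delta)\ge2c\|\nabla^2\varphi(z^\#)\delta\|^2\ge c'|q(\delta)|.$$
If $q(\delta)<0$, then $q(J^k\delta)\le(1+c')^kq(\delta)$. So the spectral radius of $J$ exceeds $1$.

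Choose a $J$-invariant splitting $\mathcal E_1\oplus\mathcal E_2$ with $\mathcal E_2\ne0$, numbers $1<\mu_1<\mu_2$, and norms with $|J\delta|\le\mu_1|\delta|$ on $\mathcal E_1$ and $|J\delta|\ge\mu_2|\delta|$ on $\mathcal E_2$. Use the maximum of the two norms on the sum. On a small closed ball around $z^\#$, $T-J$ is Lipschitz with constant $(\mu_2-\mu_1)/2$. If two points of the ball have a difference $(\delta_1,\delta_2)$ with $|\delta_2|\ge|\delta_1|$, then so do their images, and $|\delta_2|$ grows by a factor of at least $(\mu_1+\mu_2)/2>1$. Hence the compact set of points whose orbits stay in the ball meets each translate of $\mathcal E_2$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover all these saddle points. A run that converges to one of them enters one of the corresponding null sets. Taking preimages under the powers of $T$ finishes the proof.
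\end{proof}

\begin{Thm}\label{trec}
Suppose that Assumption \ref{ass} holds. Let $\lambda>0$ be arbitrary, and let $\varepsilon$ and $Y(D)$ be as in Proposition \ref{pnoise}.

(1) Let $h=h_M$ and $\|(D-\Dn)_\Omega\|<\varepsilon$. For almost every initial point, $\{\Z_k\}$ converges R-linearly to a global minimizer of (\ref{emodel}), $A_kB_k\to Y(D)$, and clipping acts in only finitely many steps. In particular, if $D_\Omega=\Dn_\Omega$, then $X_k\to\Dn$ R-linearly.

(2) Let $h=0$ and $D_\Omega=\Dn_\Omega$. For almost every initial point, either $\{X_k\}$ is unbounded, or $\{\Z_k\}$ converges R-linearly and $X_k\to\Dn$. The first case cannot occur if $2\varphi_k<\min_\Omega|D_{ij}|^2$ for some $k$.
\end{Thm}

\begin{proof}
(1) Every run converges, by Theorem \ref{tconv}(2). For almost every initial point, the limit is second order stationary, by Lemma \ref{lsaddle}. By Proposition \ref{pnoise}, its product is $Y(D)$, whose entries have modulus less than $M$, and the exponent there is $\frac12$. Theorem \ref{tconv} gives the rate. For exact data, $Y(D)=\Dn$.

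(2) If $\{X_k\}$ is bounded, the same argument applies, with Theorem \ref{tconv}(1) and Theorem \ref{tland}. Under the last condition, the observed entries of the later products stay bounded and bounded away from zero. All other entries are products of these and their inverses along paths, so they are bounded too.
\end{proof}

Finally, we show that both the quaternions and rank one are essential. Note that (\ref{ealg}), with $h=0$ or $h=h_M$, preserves real and complex matrices.

\begin{Prop}\label{psharp}
Consider (a) real matrices with $r=1$, (b) complex matrices with $r=1$, or (c) quaternion matrices with any $r\ge2$. In each case there are a rank $r$ matrix $D$ without zero entries, a connected mask that determines $D$ among the matrices of rank at most $r$, and a nonempty open set of initial points of that kind from which $A_kB_k\not\to D$. This holds for $h=0$, and for $h=h_M$ with all large $M$.
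\end{Prop}

\begin{proof}
In each case we use the path of Lemma \ref{lstep}(2).

(a) Let $D$ be the $2\times2$ matrix of ones, with only $(2,2)$ missing. Near $a=(-\frac14,1)^\top$, $b=(1,-4)$, we have $\varphi<1$ and $Y_{11}<0$. If $Y_{11}=0$, then $Y_{12}=0$ or $Y_{21}=0$, and so $\varphi\ge1$. Hence $Y_{11}$ stays negative.

(b) Let $D$ be the $n\times n$ matrix of ones with $n=20$. Let $\Omega$ consist of the entries $(j,j)$ and $(j+1,j)$, with indices modulo $n$. At $a_j=e^{2\pi\mathbf ij/n}$, $b_j=e^{-\pi\mathbf i(2j+1)/n}$, we have $\varphi\le\pi^2/n<\frac12$. On $\{\varphi<\frac12\}$, the observed entries of $Y$ have positive real part. So
$$\sum_j\left(\operatorname{Arg}Y_{j+1,j}-\operatorname{Arg}Y_{jj}\right)\in2\pi\mathbb Z$$
is continuous there. It equals $2\pi$ near the given point and $0$ where $Y=D$.

(c) Choose generic $G\in\RR^{2r\times r}$ and $H\in\RR^{r\times2r}$, with rows $G_j$ and columns $H_j$, respectively. Since $2r\le r^2$, the $2r$ matrices $H_jG_j$ are linearly independent. Let $P=G(HG)^{-1}H$ and $D=(P\ \ tG)$ with $t>0$. Observe everything except the diagonal of $P$. The last $r$ columns fix the column space, and any $r$ rows of $G$ are independent. So the completion is unique.

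The matrix $P-I$ also has rank $r$, and it agrees with $P$ off the diagonal. A tangent vector $W$ to the manifold of rank $r$ quaternion matrices at $P-I$ satisfies $PWP=0$. If $W$ is diagonal, this gives $\sum_jW_{jj}H_jG_j=0$, and so $W=0$. Hence $P-I$ is isolated among the matrices of rank at most $r$ with these off-diagonal entries. By compactness, there are $\delta\in(0,1)$ and $c>0$, independent of $t$, such that $\varphi\ge c$ whenever the first $2r$ columns of $AB$ are at distance $\delta$ from $P-I$. For small $t$, we have $\varphi<c$ near any factorization of $(P-I\ \ O)$. Runs that start there never cross this barrier, so they do not approach $D$.
\end{proof}

\section{Concluding Remarks}

The convergence theorem of \cite{CQZX} treats $\HH$ as a real vector space, and it holds equally over $\RR$ and $\mathbb C$. Theorem \ref{trec} and Proposition \ref{psharp} show that the algorithm itself behaves better over $\HH$. The sign and winding obstructions of the smaller fields disappear, because $S^3$ has room to undo them. Even for real data, this is a reason to use quaternion initial points.

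Two questions remain. We have not proved that the unbounded runs in Theorem \ref{trec}(2) start from a null set, so our unconditional recovery result uses clipping. Also, the constant in Theorem \ref{tlength} depends on the dimensions through (S2), and we have not estimated it.

\end{document}
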